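# Sharp Orders of Approximation of Dynamical Systems by Neural Networks with One Hidden Layer

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen and Chen proved that the output of a system $\dot s=g(s,u,t)$ at a fixed time can be approximated, on a compact set of inputs, by a network with one hidden layer. We determine how many neurons this takes. Suppose that the inputs have smoothness $\alpha>0$ and that the system and its output map have smoothness $r\ge1$. Then the worst-case error with $N$ neurons is
$$(\log N)^{-r(1+\alpha\min(r,2))},$$
up to a power of $\log\log N$. We also find the exponents for control-affine systems with one or several inputs. The upper bounds hold for every bounded sigmoidal function. The lower bounds are attained by explicit equations and allow arbitrary weights and activations. For an individual nondegenerate analytic system we prove direct and inverse theorems with no loss: for any continuous output map, $N$ neurons do as well as, and locally no better than, a polynomial in the final state of degree about $(\log N)^{1+2\alpha+\nu}$. Here $\nu\in\{0,1,2\}$ is read off from the way the input enters the equation.

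**Key words:** Approximation theory, neural networks, dynamical systems, ridge functions, inverse theorems, second variation.

## 1 Introduction

Networks with one sigmoidal hidden layer are dense in the continuous functions of finitely many variables [1]. In 1993, Chen and Chen [2] showed that every continuous functional on a compact set of continuous functions is a uniform limit of networks
$$\sum_{i=1}^N c_i\,\sigma\Big(\sum_j \xi_{ij}\cdot u(t_j)+\theta_i\Big).\tag{1}$$
Their first example was the state, at a fixed time, of a differential equation with Lipschitz right-hand side and input $u$. The operator version of their theorem [3] later became the basis of DeepONet [4]. These theorems give no bound on $N$.

Later work has approached the size of such networks from three directions. Mhaskar and Hahm [5] treated the class of *all* Lipschitz functionals on a ball of smoothness $\alpha$ and obtained essentially the order $(\log N)^{-\alpha}$. Lanthaler and Stuart [6] showed that logarithmic rates are also unavoidable for general functionals of any finite smoothness. Lower bounds of this kind use the richness of the class, and do not apply to the much smaller class of outputs of differential equations.

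For structured targets, *deep* networks achieve algebraic rates. Herrmann, Schwab and Zech [7] treated holomorphic operators. Zenner, Rupp and Schuster [8] treated controlled ordinary differential equations, and Schaeffer [9] treated semilinear parabolic equations. The last two papers unroll an iteration, so their depth grows with the accuracy.

Finally, Eldan and Shamir [10], Daniely [11], and recently Zhu and Ren [12] constructed functions of many variables for which one hidden layer needs a width exponential in the dimension.

This leaves the question raised by the example in [2]: *given the differential equation, how many neurons does (1) need?* We show that the answer differs both from the rate for general functionals and from the algebraic rates of deep networks.

Section 2 states and proves three theorems: an upper bound, a matching lower bound, and a two-sided comparison for individual analytic systems. Section 3 applies them to particular systems, including the example in [2].

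## 2 Approximations of Output Functionals

For $a>0$, let $\mathrm{Lip}(a)$ consist of the functions whose derivatives of order at most $\lceil a\rceil-1$ are bounded, the highest ones being Hölder continuous with exponent $a-\lceil a\rceil+1$. Fix $\alpha>0$, and let $U$ be a closed ball about $0$ in the space $\mathrm{Lip}(\alpha)$ of functions $[0,1]\to\mathbf R^q$. It is compact in the uniform norm. Consider
$$\dot s=g(s,u(t),t),\qquad s(0)=s_0\in\mathbf R^n,\qquad F(u)=h(s(1)).\tag{2}$$
We always assume that the solution exists on $[0,1]$ for every $u\in U$.

The system is of *class* $r\ge1$ if $g$ is measurable in $t$, and $h$ and $g(\cdot,\cdot,t)$ belong to $\mathrm{Lip}(r)$ on bounded sets, uniformly in $t$. Every system is of *type* $\nu=0$. It is of type $\nu=1$ if
$$g=f_0(s,t)+u_1f_1(s)+\dots+u_qf_q(s),$$
and of type $\nu=2$ if in addition $q=1$. Put
$$\alpha_*=\begin{cases}\alpha,&\nu=0,\\ \alpha+1,&\nu=1,2,\end{cases}\qquad \beta=\min(r\alpha_*,\,2\alpha+\nu),\qquad \gamma=1+2\alpha+\nu .$$

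Fix a bounded Borel function $\sigma$ with limits $0$ at $-\infty$ and $1$ at $+\infty$. Let $E_N^\sigma(F)$ be the infimum of the uniform error on $U$ over networks (1) with at most $N$ neurons and at most $N$ points $t_j$. Let $E_N(F)$ be the same infimum over all *ridge sums*
$$R(u)=\sum_{i=1}^N\varphi_i(\ell_i(u)),$$
where the $\ell_i$ are arbitrary real linear functionals and the $\varphi_i$ are arbitrary locally bounded Borel functions. Clearly $E_N\le E_N^\sigma$.

### 2.1 Main Results

**Theorem 1** *For every system of class $r$ and type $\nu$ there is a constant $C$ such that*
$$E_N^\sigma(F)\le C\left(\frac{(\log\log N)^5}{\log N}\right)^{r(1+\beta)},\qquad N\ge 3 .$$

**Theorem 2** *For every $\alpha>0$, $r\ge1$ and $\nu\in\{0,1,2\}$ there are a system of class $r$ and type $\nu$, with $n,q\le2$, and a constant $c>0$ such that*
$$E_N(F)\ge c\,(\log N)^{-r(1+\beta)},\qquad N\ge2 .$$

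For the third theorem, let $g$ be real analytic. Let $\Phi(u)\in\mathbf R^d$ consist of the first $d\le n$ coordinates of $s(1)$. With the Lie bracket $[X,Y]=\partial Y\,X-\partial X\,Y$ in the variable $s$, define
$$Z=\partial^2g/\partial u_1^2\quad(\nu=0),\qquad Z=[f_1,f_2]\quad(\nu=1,\ q\ge2),\qquad Z=[f_1,[f_1,f_0]]\quad(\nu=2).$$
Given an input and $\xi\in\mathbf R^d$, let the row vector $p$ solve
$$\dot p=-p\,g_s,\qquad p(1)=(\xi,0)\tag{3}$$
along the trajectory. The system is *nondegenerate* if, for the input $u=0$ and every $\xi\ne0$, neither $p\,g_u$ nor $p\,Z$ vanishes identically on $[0,1]$.

Let $\mathcal P_D(h;Q)$ be the error of best uniform approximation of $h$ on a cube $Q$ by polynomials of degree at most $D$.

**Theorem 3** *Let $g$ be analytic and of type $\nu$, and let the closed cube $Q$ contain $\Phi(U)$ in its interior. There are constants $C,c>0$ such that the following hold for all $h\in C(Q)$ and all $D\ge1$.*

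(a) *If $\log N\ge CD^{1/\gamma}$, then*
$$E_N^\sigma(h\circ\Phi)\le \mathcal P_D(h;Q)+e^{-D^{1/\gamma}}\|h\|_\infty .$$

(b) *Suppose that the system is nondegenerate. There is a cube $Q'\subset Q$ centered at $\Phi(0)$, independent of $h$ and $D$, such that if $\log N\le cD^{1/\gamma}$, then*
$$\mathcal P_D(h;Q')\le C\,E_N(h\circ\Phi)+Ce^{-cD^{1/\gamma}}\|h\|_\infty .\tag{4}$$

### 2.2 Remarks

**Remark 1:** By Theorems 1 and 2, accuracy $\varepsilon$ requires, in the worst case, $\log N=\varepsilon^{-1/(r(1+\beta))}$ up to a factor $O(\log^5(1/\varepsilon))$. The values of $r(1+\beta)$ are as follows.

| System | $r=1$ | $r\ge1$ |
|---|---|---|
| general | $1+\alpha$ | $r\,(1+\min(r\alpha,\,2\alpha))$ |
| affine in the input | $2+\alpha$ | $r\,(1+\min(r\alpha+r,\,2\alpha+1))$ |
| affine in a single input | $2+\alpha$ | $r\,(1+\min(r\alpha+r,\,2\alpha+2))$ |

**Remark 2:** An $\varepsilon$-net of $U$ has $\exp(\Theta(\varepsilon^{-1/\alpha}))$ points. Even for $r=1$, the network in Theorem 1 is therefore far smaller than a table of the inputs at accuracy $\varepsilon$.

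**Remark 3:** The first half of nondegeneracy says that the linearized system can steer $\Phi$ in every direction. The three fields $Z$ are those of the Legendre, Goh and generalized Legendre conditions of optimal control [16, Ch. 20]; see [17] for the related spectral theory of the second variation. Some nonlinearity is necessary in (b): for a linear system with $d=1$, every $h\circ\Phi$ is a single ridge function.

**Remark 4:** Several ideas come from elsewhere. The exponent $1+\alpha$ also governs quantum algorithms for initial value problems, as Kacewicz [13] showed. Lemmas 4 and 5 imitate amplitude estimation [14] and the polynomial method [15], although no result on quantum computation is used. The truncation of Taylor series in Theorem 3(a) follows the practice of [18], [7]. The rank argument in Lemma 9 is a variant of the rank-one test of Zhu and Ren [12], who also group coordinates in pairs.

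### 2.3 Proofs of Main Results

The plan is as follows.

*Step 1:* Replace networks by exponential sums, which can be multiplied. With $e^{Cm}$ terms, localize the input to within $m^{-\alpha}$.

*Step 2:* Linearize the equation. This gives the trajectory to within $m^{-\beta}$.

*Step 3:* Gain a further factor $1/m$ by a random iteration whose probabilities are exponential sums. A Taylor expansion then raises the error to the power $r$, which proves Theorem 1.

*Step 4:* For analytic systems, approximate $e^{\mathrm i\xi\cdot\Phi}$, $|\xi|\le m^\gamma$, with $e^{Cm}$ terms.

*Step 5:* Show that at higher frequencies these functionals are almost orthogonal to every ridge sum with $e^{cm}$ terms. This gives Theorems 3(b) and 2.

Throughout, $m$ is large, and $C,c$ denote positive constants independent of $m$ and of the input. For a perturbation $w$ of the input we write
$$W(t)=\int_0^tw,\qquad \|w\|_m=\|w\|_\infty+m\|W\|_\infty .$$

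An *exponential sum* is a finite expression $T(u)=\sum_kc_ke^{\mathrm i\ell_k(u)}$, where the $\ell_k$ are real linear functionals, bounded for the uniform norm. Its *size* is
$$\mathrm{sz}\,T=\sum_k\max(1,|c_k|)(1+\|\ell_k\|).$$
Size is subadditive and submultiplicative, and $|T(u)|\le\mathrm{sz}\,T$ for every $u$. Taking the real part at most doubles the size.

**Lemma 1** *Let $0<\eta\le1/2$.*

(a) *For a real exponential sum $T$, we have $E^\sigma_N(T)\le\eta$ with some $N\le(\mathrm{sz}\,T/\eta)^C$.*

(b) *A Hölder function, with fixed exponent and bounded norm, of a fixed number of affine functionals of bounded norm is within $\eta$ on $U$ of a real exponential sum of size at most $\eta^{-C}$.*

(c) *Let $\phi_1,\dots,\phi_K\in C^3[-1,1]$. Let $\ell_1,\dots,\ell_K$ be linear functionals with $|\ell_i|\le1$ on $U$ and $\|\ell_i\|\le A$, where $A\ge1$. Then $\prod_i\phi_i(\ell_i(u))$ is within $\eta$ on $U$ of an exponential sum of size at most*
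$$\Big(\eta^{-1}A\,2^K\prod_i\max(1,\|\phi_i\|_{C^3})\Big)^C .$$

**Proof.** (a) Replacing $u$ by its piecewise linear interpolant on $K$ equal intervals changes $T$ by at most $C\,\mathrm{sz}\,T\cdot K^{-\min(\alpha,1)}$. The real part of each term then has the form $\phi(x)$, where $x$ is a linear combination of point values. Both $|x|$ and the Lipschitz constant of $\phi$ are at most $C\,\mathrm{sz}\,T$. As in [20], take a uniform grid $x_i$ and the function
$$\phi(x_0)+\sum_i(\phi(x_i)-\phi(x_{i-1}))\,\sigma(\lambda(x-x_i)).$$
As $\lambda\to\infty$, all sigmoids except the one with $x_i$ nearest to $x$ tend uniformly to the corresponding step functions. For large $\lambda$ the error is thus at most $C\,\mathrm{sz}\,T$ times the mesh. A constant costs one neuron, and there are at most $\mathrm{sz}\,T$ terms. This proves (a).

(b) Extend the function to a periodic Hölder function and take Fejér means.

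(c) Extend each $\phi_i$ to a $2\pi$-periodic function of comparable $C^3$ norm. For $k\in\mathbf Z^K$ put $\langle k\rangle=\prod_i(1+|k_i|)$. The $k$-th Fourier coefficient of the product is at most $A_0\langle k\rangle^{-3}$, where $A_0=\prod_iC\|\phi_i\|_{C^3}$. Moreover $\sum_k\langle k\rangle^{-2}\le3^K$. Keep the terms with $\langle k\rangle\le H$. There are at most $3^KH^2$ of them, their functionals have norm at most $AH$, and the error is at most $3^KA_0/H$. Take $H=1+3^KA_0/\eta$. $\square$

We next localize the input. Let $\Pi_j$ be the $L^2$ projection onto the functions that are polynomials of degree less than $\lceil\alpha\rceil$ on each dyadic interval of length $2^{-j}$. Taylor's formula gives $\|u-\Pi_ju\|_\infty\le C2^{-\alpha j}$ on $U$. Expanding $\Pi_0u$ and the differences $(\Pi_j-\Pi_{j-1})u$ in a piecewise polynomial wavelet basis [19], we obtain a uniformly convergent series
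$$u=\sum_k2^{-\alpha j_k}x_k(u)\psi_k .$$
The $x_k$ are linear, $|x_k|\le1$ on $U$, and $\|x_k\|\le C2^{\alpha j_k}$. At most $C2^j$ indices have *level* $j_k=j$. The $\psi_k$ are uniformly bounded. Those of level $j\ge1$ have mean zero and are supported in dyadic intervals of length $2^{1-j}$, a bounded number in each. Hence
$$\Big\|\sum_{j_k=j}z_k\psi_k\Big\|_m\le C(1+m2^{-j})\max|z_k| .\tag{5}$$

Let $m=2^J$, and put
$$\Delta_k=2^{-(\alpha+2)(J-j_k)_+},\qquad d_k=1+(j_k-J)_+,\qquad w_z=\sum_k2\Delta_k2^{-\alpha j_k}z_k\psi_k .$$
Choose a smooth $\chi\ge0$ supported in $[-1,1]$ whose integer translates sum to $1$. For integer vectors $\omega$ define
$$\chi_\omega(u)=\prod_{j_k\le J}\chi\big(x_k(u)/\Delta_k-\omega_k\big),\qquad U_\omega=\{u\in U:\chi_\omega(u)>0\}.$$
We retain only the $\omega$ for which $U_\omega$ is nonempty, and fix $u_\omega\in U_\omega$. The $\chi_\omega$ sum to $1$ on $U$. For $u\in U_\omega$ we have
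$$u-u_\omega=w_z,\qquad z_k=\frac{x_k(u)-x_k(u_\omega)}{2\Delta_k}\in[-1,1].\tag{6}$$

**Lemma 2** *There are at most $e^{Cm}$ indices $\omega$. For $A\ge m$, each $\chi_\omega$ is within $e^{-A}$ on $U$ of a real exponential sum of size at most $e^{CA}$. If complex numbers $z_k$ satisfy $|z_k|\le2^{\alpha d_k/2}$, then $\|w_z\|_m\le Cm^{-\alpha}$.*

**Proof.** Since $\sum_{j\le J}2^j(J-j+1)\le Cm$, we have
$$\prod_{j_k\le J}(2/\Delta_k)\le e^{Cm}.\tag{7}$$
Each $\omega_k$ takes at most $2/\Delta_k+3$ values, which gives the first statement. The second follows from (7) and Lemma 1(c). By (5), a level $j\le J$ contributes at most $Cm^{-\alpha}2^{-(J-j)}$ to $\|w_z\|_m$, and a level $j>J$ contributes at most $Cm^{-\alpha}2^{-\alpha(j-J)/2}$. $\square$

In Lemmas 3, 5 and 6, the system is of class $r$ and type $\nu$, and $\omega$ is fixed. All constants are independent of $\omega$. Let $\bar s$ be the trajectory of $u_\omega$. For $u\in U_\omega$, put $w=u-u_\omega$ and $\delta=m^{-\alpha}$, so that $|w|\le C\delta$ and $|W|\le C\delta/m$.

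If $r=1$, put $y=0$. If $r>1$, let $y$ solve the linearized equation along $\bar s$,
$$\dot y=g_sy+g_uw,\qquad y(0)=0.\tag{8}$$
When $\nu\ge1$, the matrix $B=(f_1,\dots,f_q)(\bar s)$ is Lipschitz in $t$, and the solution of (8) satisfies
$$y=BW+y_1,\qquad \dot y_1=g_sy_1+(g_sB-\dot B)W,\qquad |y|+|y_1|+|\dot y_1|\le C\|W\|_\infty .\tag{9}$$

**Lemma 3** *For $u\in U_\omega$ there is an absolutely continuous curve $z$ with $z(0)=s_0$ and*
$$|g(z,u,t)-\dot z|\le Cm^{-\beta},\qquad |s-z|\le C_1m^{-\beta}.$$
*Moreover, $z(t)$ is a Lipschitz function of $(y(t),W(t))$, uniformly in $t$.*

**Proof.** The second inequality follows from the first by Gronwall's inequality.

If $r=1$, then $\beta=\alpha_*$. For $\nu=0$ take $z=\bar s$. For $\nu\ge1$ take $z=\bar s+BW$, which satisfies $\dot z=g(\bar s,u,t)+\dot BW$.

Let $r>1$ and $\rho=\min(r,2)$, and first try $z=\bar s+y$. For $\nu=0$ the defect is $O(\delta^\rho)$, as required. For $\nu\ge1$ it equals
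$$O((\delta/m)^\rho)+\sum_{k\ge1}\big(f_k(\bar s+y)-f_k(\bar s)\big)w_k .$$
The sum is $O(\delta^2/m)$, which settles $\nu=1$.

For $\nu=2$, add to $z$ the correction
$$\kappa(t)=\int_0^{W(t)}\big(f_1(\bar s+y_1+Bx)-f_1(\bar s)\big)\,dx=O((\delta/m)^2).$$
Its derivative is
$$\big(f_1(\bar s+y)-f_1(\bar s)\big)w+\int_0^W\Big(\partial f_1(\bar s+y_1+Bx)(\dot{\bar s}+\dot y_1+\dot Bx)-\partial f_1(\bar s)\dot{\bar s}\Big)dx .$$
The first term cancels the sum above. The integral is $O((\delta/m)^\rho)$ by (9) and the Hölder continuity of $\partial f_1$. Since $\beta=\rho(\alpha+1)$ in this case, the lemma follows. $\square$

**Lemma 4** *Let $k,L$ be positive integers and $K=7kL$. There are points $x_1,\dots,x_K\in[-1,1]$ and polynomials $p_1,\dots,p_K$ of degree less than $K$ such that, on $[-1,1]$,*
$$p_i\ge0,\qquad\sum_ip_i=1,\qquad\sum_{i:\,|x_i-x|>1/k}p_i(x)\le K4^{-L}.$$
*The absolute values of the coefficients of each $p_i$ sum to at most $C^K$.*

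**Proof.** The function
$$\mathcal F(\theta)=\left(\frac{\sin(7k\theta/2)}{7k\sin(\theta/2)}\right)^{2L}$$
is an even trigonometric polynomial of degree less than $K$. Thus, with $\theta_i=2\pi i/K$, the sum $\sum_i\mathcal F(\theta-\theta_i)$ is a constant $S\ge\mathcal F(0)=1$. At distance at least $1/k$ from $2\pi\mathbf Z$ we have $\mathcal F\le(\pi/7)^{2L}\le4^{-L}$. Take
$$x_i=\cos\theta_i,\qquad p_i(\cos\theta)=\frac{\mathcal F(\theta-\theta_i)+\mathcal F(\theta+\theta_i)}{2S}.$$
The bound on the coefficients follows by expanding $p_i$ in Chebyshev polynomials. $\square$

We use the maximum norm on $\mathbf R^n$. Let $\mathcal V$ be the set of functions $v:[0,1]\to\mathbf R^n$ that are constant on each of the $m$ dyadic intervals of length $1/m$ and satisfy $|v|\le C_1m^{-\beta}$. Put
$$e_v(u)=\sup_t|s-z-v|,\qquad \varepsilon=m^{-r(1+\beta)}.$$

**Lemma 5** *There is a family of at most $e^{CmJ^4}$ pairs $(v_o,P_o)$, where $v_o\in\mathcal V$ and $P_o$ is a real exponential sum of size at most $e^{CmJ^5}$, such that on $U_\omega$*
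$$P_o\ge0,\qquad\sum_oP_o=1,\qquad\sum_oP_o(u)\,e_{v_o}(u)^r\le C\varepsilon .$$

**Proof.** The function $s-z$ is a fixed point of
$$(\Gamma v)(t)=\int_0^t\big(g(z+v,u,\tau)-\dot z\big)\,d\tau .$$
If $\lambda$ is a Lipschitz constant of $g$ on the relevant bounded set, then $\Gamma$ halves distances in the norm $\sup_te^{-2\lambda t}|v(t)|$. For $v\in\mathcal V$, the integrand is at most $C_2m^{-\beta}$, where we take $C_2\ge1$.

Fix $v\in\mathcal V$, a dyadic interval $I$ with $|I|\ge1/m$, and a coordinate. The increment of $\Gamma v$ over $I$ is $\int_Ig(z+v,u,t)\,dt$ minus the increment of $z$. The affine functionals $u(t),y(t),W(t)$ are uniformly Hölder continuous in $t$. Freeze them on each of $m^C$ subintervals and apply Lemma 1(b). This gives a real exponential sum $Y$, of size at most $m^C$, which approximates the increment to within $m^{-1-\beta}/J$ on $U_\omega$. In particular,
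$$X=\frac{Y}{2C_2m^{-\beta}|I|}\in[-1,1]\quad\text{on }U_\omega .$$

Apply Lemma 4 with $k=mJ|I|$ and $L=C_3J$, where $C_3$ is a large integer. Draw an index $i$ with probability $p_i(X)$, and take $2C_2m^{-\beta}|I|x_i$ as an estimate of the increment. Call the draw *good* if $|x_i-X|\le1/k$. A good estimate has error at most $Cm^{-1-\beta}/J$.

One *round* makes an independent draw for every $I$ and every coordinate, and then forms a new element $v^+\in\mathcal V$. To define $v^+$ on the interval starting at $l/m$, write $[0,l/m)$ as a union of at most $J$ dyadic intervals, add their estimates, and truncate each coordinate to $[-C_1m^{-\beta},C_1m^{-\beta}]$.

If all draws are good, the function before truncation is within $Cm^{-1-\beta}$ of $\Gamma v$. Truncation does not increase its distance from $s-z$. Thus a round halves the weighted distance to $s-z$, up to an added $Cm^{-1-\beta}$. Start from $v=0$ and perform $J$ rounds. If all draws are good, the final $v$ has $e_v\le Cm^{-1-\beta}$. In every case $e_v\le1$.

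Let $o$ be the complete list of drawn indices. It determines the final function $v_o$. Its probability $P_o(u)$ is a product of expressions $p_i(X)$, each of size at most $m^{CK}$.

There are $J$ rounds and $J+1$ lengths of intervals, and for each length and coordinate the numbers $k$ add up to $mJ$. Hence the numbers $K=7kL$ of all draws add up to at most $CmJ^4$. This gives the bounds on the number of lists and on the sizes. The probability that some draw is not good is at most $CmJ^44^{-L}$, which is less than $\varepsilon$ if $C_3$ is large enough. $\square$

**Lemma 6** *For every $v\in\mathcal V$ there is a real exponential sum $T_v$ of size at most $e^m$ such that $|F-T_v|\le C(e_v^r+\varepsilon)$ on $U_\omega$.*

**Proof.** Let $K$ be a fixed power of $m$ with $K^{-\min(\alpha,1)}\le\varepsilon$. Put
$$t_i=i/K,\qquad z_i=z(t_i)+v(t_i),\qquad G_i(x)=K\int_{t_i}^{t_{i+1}}g(x,u(t_i),t)\,dt .$$
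Form the Taylor polynomial of $G_i$ of degree $\lceil r\rceil-1$ about $z_i$. Its center and its coefficients are Hölder functions of $u(t_i),y(t_i),W(t_i)$. By Lemma 1(b), we may replace them, with error at most $\varepsilon$, by real exponential sums of size at most $m^C$. Call the new center $X_i^0$ and the new polynomial $\tilde G_i$. With $\varepsilon_1=e_v^r+\varepsilon$, Taylor's formula gives
$$\big|\tilde G_i(x)-K(s(t_{i+1})-s(t_i))\big|\le C_4\big(|x-s(t_i)|+\varepsilon_1\big)\quad\text{if }|x-s(t_i)|\le1 .$$

Define
$$X_i^{k+1}=s_0+\frac1K\sum_{l<i}\tilde G_l(X_l^k).$$
Induction on $k$ yields
$$|X_i^k-s(t_i)|\le(e_v+\varepsilon)\frac{(C_4t_i)^k}{k!}+(e^{C_4t_i}-1)\varepsilon_1 .$$
The right side stays below $1$ because $e_v\le2C_1m^{-\beta}$.

Choose the least $k$ with $C_4^k/k!\le\varepsilon$. Then $k=O(\log m/\log\log m)$ and $|X_K^k-s(1)|\le C\varepsilon_1$. Let $T_v$ be the Taylor polynomial of $h$ about $z_K$, modified in the same way and evaluated at $X_K^k$. Its error is at most $C\varepsilon_1$.

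One iteration changes a size bound $S$ into $m^CS^{\lceil r\rceil}$. Therefore
$$\log\mathrm{sz}\,T_v\le C(\lceil r\rceil+1)^{k}\log m=m^{o(1)}.\qquad\square$$

**Proof of Theorem 1.** By Lemmas 5 and 6, the sum $T_\omega=\sum_oP_oT_{v_o}$ has size at most $e^{CmJ^5}$ and is within $C\varepsilon$ of $F$ on $U_\omega$. Hence $\sum_\omega\chi_\omega T_\omega$ is within $C\varepsilon$ of $F$ on $U$.

Each $T_\omega$ is bounded everywhere by its size. Apply Lemma 2 with $A$ a large multiple of $mJ^5$ to replace every $\chi_\omega$ by an exponential sum, at a total cost of at most $\varepsilon$. Lemma 1(a) now gives
$$E_N^\sigma(F)\le Cm^{-r(1+\beta)}\quad\text{whenever }\log N\ge Cm(\log m)^5 .$$
Choosing the largest admissible $m=2^J$ completes the proof. $\square$

From now on $g$ is analytic. The trajectories of the inputs in $U$ lie in a compact set, near which $g$ extends holomorphically. Solutions depend holomorphically on parameters. So the maps $w\mapsto\Phi(u+w)$, $u\in U$, are holomorphic and uniformly bounded on a fixed ball of complex $L^\infty$. Differentiating (2) gives
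$$\xi\cdot\Phi'(u)w=\int_0^1p\,g_uw\,dt,\qquad
\xi\cdot\Phi''(u)[w,w]=\int_0^1p\big(g_{ss}[y,y]+2g_{su}[y,w]+g_{uu}[w,w]\big)dt,\tag{10}$$
where $p$ and $y$ solve (3) and (8) along the trajectory of $u$.

**Lemma 7** *There is $\delta_*>0$ such that for $u\in U$, $m\ge1$ and complex $w$ with $\|w\|_\infty\le\delta_*$,*
$$|\Phi(u+w)-\Phi(u)-\Phi'(u)w|+|\Phi(u+w)-\Phi(u)|^2\le Cm^{-\nu}\|w\|_m^2 .$$

**Proof.** It suffices to bound $|\Phi''[w,w]|+|\Phi'w|^2$ by the right side at each base point $u+\theta w$, $0\le\theta\le1$. At these points $s$ and $p$ are uniformly Lipschitz in $t$, for $|\xi|=1$.

The case $\nu=0$ is clear. For $\nu\ge1$, formula (9) holds along the base trajectory and $g_{uu}=0$. Hence $|\Phi'w|\le C\|W\|_\infty$ and $|\Phi''[w,w]|\le C\|W\|_\infty\|w\|_\infty$. This settles $\nu=1$.

For $\nu=2$, write $f=f_1$ and $P=p\,\partial f$. Integration by parts in (10) gives
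$$\xi\cdot\Phi''[w,w]=\big(PfW^2+2Py_1W\big)\big|_{t=1}+\int_0^1\Big(p\,g_{ss}[y,y]-W^2\tfrac{d}{dt}(Pf)-2W\tfrac{d}{dt}(Py_1)\Big)dt .\tag{11}$$
By (9), this is $O(\|W\|_\infty^2)$. $\square$

**Proof of Theorem 3(a).** Assume $\|h\|_\infty=1$ and, after an affine change of variables, $Q=[-1,1]^d$. Choose a large $m=2^J$ with $D^{1/\gamma}\le m\le CD^{1/\gamma}$. The best polynomial is bounded by $2$ on $Q$. Its composition with $\Phi$ is therefore a combination of at most $(2D+1)^d$ functionals
$$e^{\mathrm iD\Psi},\qquad\Psi=\frac1D\sum_{l=1}^dk_l\arccos\Phi_l,\qquad |k_l|\le D,$$
with coefficients of modulus at most $2$. By Lemma 1(a), it suffices to approximate each of them to within $e^{-2m}$ by an exponential sum of size $e^{Cm}$.

Since $\Phi(U)$ lies in the interior of $Q$, the functionals $\Psi$ are holomorphic and bounded on a fixed complex neighborhood of $U$. Lemma 7 shows that there
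$$|\Psi(u+w)-\Psi(u)-\Psi'(u)w|\le Cm^{-\nu}\|w\|_m^2 .\tag{12}$$

Fix $\omega$. In (6), discard the levels above a large constant multiple of $m$. This changes $e^{\mathrm iD\Psi}$ by at most $e^{-3m}$. Consider the following function of the finitely many remaining variables:
$$G(z)=\exp\Big(\mathrm iD\big(\Psi(u_\omega+w_z)-\Psi(u_\omega)-\Psi'(u_\omega)w_z\big)\Big).$$
By (12) and Lemma 2, it is holomorphic on the polydisc $|z_k|\le2^{\alpha d_k/2}$, where
$$|G|\le\exp(Cm^{\gamma-\nu-2\alpha})=e^{Cm}.$$

Give the monomial $z^\mu$ the weight $\sum_kd_k\mu_k$. For $|z_k|\le1$, Cauchy's estimate for $\zeta\mapsto G((\zeta^{d_k}z_k)_k)$ bounds the part of $G$ of weight $l$ by $e^{Cm}2^{-\alpha l/2}$. We may therefore discard the weights above $C_5m$, with error at most $e^{-3m}$. The remaining coefficients are at most $e^{Cm}$. Since $\sum_k4^{-d_k}\le Cm$, their number is at most
$$4^{C_5m}\prod_k(1-4^{-d_k})^{-1}\le e^{Cm}.$$

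Multiply by $\chi_\omega$ and sum over $\omega$. Up to an error $2e^{-3m}$ on $U$, we have written $e^{\mathrm iD\Psi}$ as a sum of at most $e^{Cm}$ terms
$$c\,e^{\mathrm i\ell(u)}\,\chi_\omega(u)\,z^\mu,\qquad |c|\le e^{Cm},\quad\|\ell\|\le CD .$$
Each $\chi_\omega z^\mu$ is a product of at most $Cm$ functions of single coordinates $x_k(u)$, and $\|x_k\|\le e^{Cm}$. We have $|z_k|\le1$ wherever the $k$-th factor is nonzero. So the $C^3$ norm of that factor is at most $C\Delta_k^{-3}(1+\mu_k)^3$. By (7) and $\sum_k\mu_k\le C_5m$, the product of these bounds is at most $e^{Cm}$. Lemma 1(c), with $\eta=e^{-C'm}$ and $C'$ large, finishes the proof. $\square$

For the lower bounds we perturb the input by short pulses. Fix an integer $k\ge\gamma$; in particular $k\ge2$.

**Lemma 8** *There are $b\in C_c^\infty((0,1);\mathbf R^q)$ and $A\ne0$ with the following property. Let the cells $[t_i,t_i+1/M]\subset[0,1]$ have disjoint interiors. Let $u\in U$ agree on these cells with a function of $C^k$ norm at most $1$. For $|\xi|=1$, put $H(t)=pZ$ along the trajectory of $u$. If $w=\sum_ia_ib(M(t-t_i))$ with complex $|a_i|\le4$, then*
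$$\Phi'(u)w=O(M^{-k}),\qquad\xi\cdot\Phi''(u)[w,w]=AM^{-1-\nu}\Big(\sum_iH(t_i)a_i^2+O(1)\Big).$$

**Proof.** Fix a nonzero real $\zeta\in C_c^\infty(0,1)$. Take $b=(\zeta^{(k)},0,\dots,0)$ if $\nu=0,2$, and $b=(\zeta^{(k)},\zeta^{(k+1)},0,\dots,0)$ if $\nu=1$. For $l\le k$, the $l$-th primitive of $w$ is $O(M^{-l})$ and vanishes outside the interiors of the cells.

On the cells, $s$, $p$ and the fundamental matrix of (8) have bounded derivatives up to order $k$. Integrating by parts $k$ times in the first formula of (10) gives the first assertion. One integration by parts in the variation of constants formula gives $y=O(M^{-1})$ and, for $\nu\ge1$, $y_1=O(M^{-2})$.

If $\nu=0$, the second variation is $\int Hw_1^2+O(M^{-1})$. Freezing $H$ on each cell gives the result with $A=\|\zeta^{(k)}\|_2^2$.

If $\nu=1$, the second variation is
$$2\sum_{j,l\in\{1,2\}}\int p\,\partial f_j\,f_l\,W_lw_j\,dt+O(M^{-2}).$$
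On the $i$-th cell, $\int W_lw_l=0$ and $\int W_2w_1=-\int W_1w_2=a_i^2M^{-2}\|\zeta^{(k)}\|_2^2$. Freezing the coefficients gives the result with $A=-2\|\zeta^{(k)}\|_2^2$.

If $\nu=2$, use (11). The boundary term vanishes. We have $y=fW+O(M^{-2})$, $\dot y_1=[f,g]W+O(M^{-2})$, and $\frac d{dt}(Pf)=p\,[g,\partial f\,f]$. Thus the integrand is
$$p\,\big(g_{ss}[f,f]-[g,\partial f\,f]-2\,\partial f\,[f,g]\big)W^2+O(M^{-3}).$$
Expanding the brackets shows that the vector in parentheses is $[f,[f,g]]=Z$. Freezing $H$ gives the result with $A=\|\zeta^{(k-1)}\|_2^2$. $\square$

The amplitudes of the pulses will be random and chosen in pairs. A *random pair* is
$$(a',a'')=(\cos\theta,\sin\theta)+\mathbf e,$$
where $\theta$ is uniform on the circle and $\mathbf e$ is independent of $\theta$ and uniform on $\{(1,0),(0,1)\}$.

**Lemma 9** *Let $1\le\rho\le2$. There is $\lambda_0>0$ such that for every $c_1>0$ there is $c>0$ with the following property. Let $a\in\mathbf R^{2B}$ consist of $B$ independent random pairs. Let $\lambda_l\in[-\lambda_0,\lambda_0]$ satisfy $\sum_l\lambda_l^2\ge c_1B$. Let $G$ be holomorphic, with $|G|\le e^{cB}$, on the polydisc of radius $4$ in $\mathbf C^{2B}$. Then every ridge sum $R$ with $N$ terms on $\mathbf R^{2B}$ satisfies*
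$$\Big|\mathbf E\Big[R(a)\,G(a)\prod_{l=1}^Be^{\mathrm i\lambda_l(|a_l'|^\rho+|a_l''|^\rho)}\Big]\Big|\le3\sqrt N\,e^{-cB}\,\|R\|_{L^2}.$$

**Proof.** Regard a function of $a$ as the kernel of an integral operator between the $L^2$ spaces of the variables $(\mathbf e_l)$ and $(\theta_l)$. Its $L^2$ norm is then the Hilbert–Schmidt norm. For a vector $\mathbf k$ of nonnegative integers, let $S_{\mathbf k}$ project onto the frequencies $\pm k_l$ in each $\theta_l$. Put
$$\|K\|_*^2=\sum_{\mathbf k}\|S_{\mathbf k}K\|_{\rm op}^2\le\|K\|_{L^2}^2 .$$
This norm is multiplicative over products of functions of different pairs.

A ridge function has the form $\varphi\big(\sum_lr_l\cos(\theta_l-\vartheta_l)+\psi((\mathbf e_l))\big)$. It is even in each $\theta_l-\vartheta_l$. Its image under $S_{\mathbf k}$ is therefore $\prod_l\cos k_l(\theta_l-\vartheta_l)$ times a function of $(\mathbf e_l)$, and has rank at most one. Hence $S_{\mathbf k}R$ has rank at most $N$, and its trace norm is at most $\sqrt N\|S_{\mathbf k}R\|_{L^2}$. For every $K$, the Cauchy–Schwarz inequality gives
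$$|\mathbf E[RK]|\le\sum_{\mathbf k}\sqrt N\,\|S_{\mathbf k}R\|_{L^2}\|S_{\mathbf k}K\|_{\rm op}\le\sqrt N\,\|R\|_{L^2}\|K\|_* .\tag{13}$$

Now consider one pair and $K_\lambda=e^{\mathrm i\lambda(|a'|^\rho+|a''|^\rho)}$. By symmetry, $S_1K_\lambda$ equals $A(\lambda)\cos\theta$ for $\mathbf e=(1,0)$ and $A(\lambda)\sin\theta$ for $\mathbf e=(0,1)$. Here $A$ is analytic, $A(0)=0$, and
$$A'(0)=\frac{\mathrm i}{\pi}\int_0^{2\pi}(1+\cos\theta)^\rho\cos\theta\,d\theta\ne0 .$$
So $S_1K_\lambda$ has two singular values equal to $|A(\lambda)|/2$, of which only one is counted in $\|K_\lambda\|_*$. For suitable $c_0,\lambda_0>0$ it follows that
$$\|K_\lambda\|_*^2\le1-|A(\lambda)|^2/4\le e^{-2c_0\lambda^2},\qquad|\lambda|\le\lambda_0 .$$

Finally, expand $G=\sum_\mu G_\mu(a/4)^\mu$, where $|G_\mu|\le e^{cB}$. Fix a small $\tau>0$. Since $|a_i|\le2$, Cauchy's estimate shows that the terms of degree greater than $\tau B$ sum to at most $2e^{cB}2^{-\tau B}$. There are at most $\tau^{-\tau B}(1-\tau)^{-2B}$ other terms. Each involves at most $\tau B$ pairs, so by (13) it contributes at most
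$$e^{cB}\sqrt N\,\|R\|_{L^2}\exp\big(-c_0(c_1-\tau\lambda_0^2)B\big).$$
Choose first $\tau$ and then $c$ sufficiently small. $\square$

**Proof of Theorem 3(b).** Assume $\|h\|_\infty=1$, and extend $h$ continuously to $\mathbf R^d$ with the same bound. Let $R$ be a ridge sum with $N$ terms and uniform error $\varepsilon\le2$ on $U$. Then $|R|\le3$ on $U$.

*The random input.* By nondegeneracy and (10), there are smooth $v_1,\dots,v_d$ such that the vectors $\Phi'(0)v_l$ form the standard basis of $\mathbf R^d$. By nondegeneracy and compactness, there is also an integer $L$ with the following property. For every $\xi$ and every input of sufficiently small uniform norm,
$$|pZ|\ge c|\xi|\quad\text{throughout one of the intervals }[l/L,(l+1)/L].\tag{14}$$

Inside each of these $L$ intervals, fix disjoint subintervals of lengths $1/(2L(j+1)^2)$, $j=0,1,\dots$. Let $M_j=2^jm$. In the $j$-th subinterval of each, place as many nonoverlapping pairs of adjacent cells of length $1/M_j$ as fit. These are the cells of *generation* $j$. For large $m$, the number $B_j$ of such pairs satisfies
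$$B_j\ge cM_j/(j+1)^2\ge c'm(j+1).\tag{15}$$

Attach independent random pairs of amplitudes to the pairs of cells. For an arbitrary integer $J_*\ge1$ and $\tau\in\mathbf R^d$ with $|\tau|\le\tau_0$, put
$$u(\tau,a)=\sum_{l=1}^d\tau_lv_l+\sum_{j<J_*}\delta_j\sum_{i\ {\rm in\ generation}\ j}a_i\,b(M_j(t-t_i)),\qquad\delta_j=\delta_0M_j^{-\alpha}.$$
The pulses have disjoint supports. So for small constants $\tau_0,\delta_0$, these inputs lie in $U$ whenever $|a_i|\le2$.

Let $T_a(\tau)=\Phi(u(\tau,a))$. If $\tau_0$ is small and $m$ is large, then $\|T_a'-I\|\le1/2$ and $|T_a(0)-\Phi(0)|\le\tau_0/4$. Hence $T_a$ is injective and its image contains the ball of radius $\tau_0/4$ about $\Phi(0)$. Let $Q'$ be a cube centered at $\Phi(0)$ inside the ball of radius $\tau_0/8$.

*One band of frequencies.* Let $\Lambda_j=\eta_0M_j^\gamma$, with a small constant $\eta_0$. We claim that for $j<J_*$ and $\Lambda_j\le|\xi|\le2\Lambda_{j+1}$,
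$$\Big|\mathbf E\big[R(u(\tau,a))\,e^{-\mathrm i\xi\cdot T_a(\tau)}\det T_a'(\tau)\big]\Big|\le C\sqrt Ne^{-cB_j}.\tag{16}$$

Condition on the amplitudes of the other generations, and write the input as $u_*+\delta_jw$, where $w$ contains the pulses of generation $j$. On the cells of this generation, $u_*$ equals $\sum\tau_lv_l$, so Lemma 8 applies. For complex $|a_i|\le4$ we have $\|w\|_{M_j}\le C$. By Lemma 7 and Cauchy's estimate, the remainder of $\Phi(u_*+\delta_jw)$ after the quadratic term is $O(M_j^{-\nu}\delta_j^3)$. Consequently
$$-\xi\cdot\Phi(u_*+\delta_jw)=-\xi\cdot\Phi(u_*)+\sum_{l=1}^{B_j}\lambda_l\big((a_l')^2+(a_l'')^2\big)+O(1+M_j^{1-\alpha}).$$
Here $\lambda_l=-\frac12A\delta_0^2M_j^{-\gamma}\,pZ$, evaluated at the left end of the $l$-th pair of cells. Using the same value for both cells of a pair costs $O(1)$ in total.

For small $\eta_0$ we have $|\lambda_l|\le\lambda_0$, and (14) gives $\sum\lambda_l^2\ge c_1B_j$. Collect the constant phase, the exponential of the error term and the determinant in one factor $G$. It is holomorphic on the polydisc of radius $4$, and $\log|G|\le C(1+M_j^{1-\alpha})$ there. By (15), this bound is $o(B_j)$ as $m\to\infty$, uniformly in $j$. Lemma 9 with $\rho=2$ proves (16).

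*All bands together.* Since $\gamma>1$, there is an even function $\hat V$ of Gevrey order $\gamma$ that equals $1$ for $|\xi|\le1$ and $0$ for $|\xi|\ge2$ [21, §§1.3–1.4]. Its inverse Fourier transform satisfies $|V(x)|\le Ce^{-c|x|^{1/\gamma}}$. Put
$$V_\Lambda(x)=\Lambda^dV(\Lambda x),\qquad\Theta=V_{\Lambda_{J_*}}-V_{\Lambda_0}.$$
For $x\in Q'$, the change of variables $x'=T_a(\tau)$ and the decay of $V$ give
$$\Big|(\Theta*h)(x)-\int_{|\tau|\le\tau_0}\Theta(x-T_a(\tau))\,R(u(\tau,a))\det T_a'(\tau)\,d\tau\Big|\le2\|V\|_{L^1}\varepsilon+Ce^{-cm}.$$

Take the expectation over $a$. Write $\Theta=\sum_{j<J_*}(V_{\Lambda_{j+1}}-V_{\Lambda_j})$, and apply Fourier inversion and (16) to each term. By (15), the expected integral has modulus at most
$$C\sqrt N\sum_j\Lambda_j^de^{-cB_j}\le C\sqrt Ne^{-cm}.$$
No constant depends on $J_*$. Letting $J_*\to\infty$, we obtain
$$|h-V_{\Lambda_0}*h|\le C\varepsilon+C\sqrt Ne^{-cm}\quad\text{on }Q'.$$

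The function $V_{\Lambda_0}*h$ is bounded and has its spectrum in $|\xi|\le2\Lambda_0$. By Bernstein's inequality, its directional derivatives of order $l$ are at most $C(2\Lambda_0)^l$. So for $D\ge C\Lambda_0$, its Taylor polynomial of degree $D$ approximates it on $Q'$ to within $Ce^{-D}$. Taking $m=\lfloor cD^{1/\gamma}\rfloor$ proves (4) for large $D$. Small $D$ are covered by increasing $C$. $\square$

**Proof of Theorem 2.** We use the classical fact [22, Ch. VII] that for $r>0$ and a fixed interval $I$ with $x_0$ in its interior,
$$\mathcal P_D\big((x-x_0)_+^r;I\big)\asymp D^{-r}.\tag{17}$$
In all the systems below, $s_0=0$ and $h(s)=(s_1-x_0)_+^r$. This output belongs to $\mathrm{Lip}(r)$ on bounded sets.

Suppose first that $\beta=2\alpha+\nu$. Take $x_0=0$ and
$$\begin{array}{ll}\nu=0:&\dot s_1=u+u^2;\\ \nu=1:&\dot s_1=(1+s_2)u_2,\quad\dot s_2=u_1;\\ \nu=2:&\dot s_1=s_2+s_2^2,\quad\dot s_2=u.\end{array}\tag{18}$$
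For $d=1$, $\xi=1$ and $u=0$, the function $p\,g_u$ is respectively $1$, $(0,1)$ and $1-t$, while $pZ$ is $2$, $1$ and $2$. So the systems are nondegenerate. Apply (4) with $D$ a large multiple of $(\log N)^\gamma$. Since $\gamma=1+\beta$, formula (17) gives the result.

Otherwise $\beta=r\alpha_*<2\alpha+\nu$, and then $1\le r<2$. Take
$$\nu=0:\ \ \dot s_1=|u|^r;\qquad\qquad\nu=1,2:\ \ \dot s_1=|s_2|^r,\quad\dot s_2=u .$$
In both cases $\Phi=\int|v|^r$, where $v$ is $u$ or its primitive. Every smooth compactly supported $v$ of small $\mathrm{Lip}(\alpha_*)$ norm occurs, and linear functionals of $u$ are linear functionals of $v$.

We claim that (4) holds with $\gamma$ replaced by $1+r\alpha_*$, on an interval $Q'$ centered at a small constant $x_0>0$. Fix a smooth $v_0$ supported in $(0,1/4)$ with $\int|v_0|^r=1$, and any nonzero $b\in C_c^\infty(0,1)$. Place the generations of cells inside $(1/4,1/2)$, so that (15) holds. For $|\tau|\le x_0$ put
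$$v(\tau,a)=(x_0+\tau)^{1/r}v_0+\sum_{j<J_*}\delta_0M_j^{-\alpha_*}\sum_{i\ {\rm in\ generation}\ j}a_i\,b(M_j(t-t_i)).$$
Then
$$T_a(\tau)=x_0+\tau+\delta_0^r\|b\|_r^r\sum_{j<J_*}M_j^{-1-r\alpha_*}\sum_{i\ {\rm in\ generation}\ j}|a_i|^r .$$
Thus $T_a$ is a translation by $x_0+O(m^{-r\alpha_*})$. With $\Lambda_j=\eta_0M_j^{1+r\alpha_*}$, estimate (16) follows directly from Lemma 9, with $\rho=r$ and constant $G$. The last part of the preceding proof now applies without change. This proves the claim, and (17) again gives the result. $\square$

## 3 Application to Particular Systems

Theorem 3 transfers classical facts about polynomials to networks. In particular, the rate of approximation reveals the smoothness of the output map.

**Theorem 4** *Let $g$ be analytic, of type $\nu$, and nondegenerate. Let $h\in C(Q)$ and $r>0$.*

(a) *If $h$ belongs to the Hölder–Zygmund class of order $r$ near $Q$, then $E_N^\sigma(h\circ\Phi)=O((\log N)^{-r\gamma})$. Conversely, if $E_N(h\circ\Phi)=O((\log N)^{-r\gamma})$, then $h$ belongs to that class locally in the interior of $Q'$.*

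(b) *For $F=(\Phi_1-\Phi_1(0))_+$, we have*
$$E_N(F)\asymp E_N^\sigma(F)\asymp(\log N)^{-\gamma}.$$
*With two hidden layers, $\varepsilon^{-C}$ neurons approximate the same $F$ to within $\varepsilon\le1/2$.*

**Proof.** By the theorems of Jackson, Bernstein and Zygmund [22], a periodic function lies in the Hölder–Zygmund class of order $r$ exactly when its best trigonometric approximations of degree $D$ have error $O(D^{-r})$. Rescale the cube and apply this to $h(\cos\theta_1,\dots,\cos\theta_d)$. Theorem 3 then gives (a).

The orders in (b) follow from Theorem 3 and (17). For the last assertion, apply Theorem 3(a) to the linear function $h(x)=x_1$, for which $\mathcal P_D=0$. One layer of $\varepsilon^{-C}$ neurons approximates $\Phi_1$ to within $\varepsilon/2$. A second layer of $O(1/\varepsilon)$ neurons approximates the positive part, as in Lemma 1(a). $\square$

**Example 1:**

Consider the first example of [2]: a scalar equation $\dot s=g(s,u,t)$, with $g$ Lipschitz in $s$ and $u$, and output $s(1)$. By Theorem 1,
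$$\exp\big(C\varepsilon^{-1/(1+\alpha)}\log^5(1/\varepsilon)\big)$$
neurons suffice for accuracy $\varepsilon$ on $U$.

The exponent cannot be improved, even without an output map. Let $s(0)=0$ and
$$\dot s=|u|\quad(0\le t\le\tfrac12),\qquad\dot s=(s-x_0)_+\quad(\tfrac12<t\le1),$$
with $x_0$ as in the second part of the proof of Theorem 2. Then
$$s(1)=\Phi+(\sqrt e-1)(\Phi-x_0)_+,\qquad\Phi=\int_0^{1/2}|u|.$$
The inputs used in that proof are supported in $(0,1/2)$, so the proof applies. Every network (1) of accuracy $\varepsilon$ for this equation has at least $\exp(c\,\varepsilon^{-1/(1+\alpha)})$ neurons, for small $\varepsilon$.

**Example 2:**

Let $U$ be the unit ball of Lipschitz inputs, let $s_0=0$, and let the output be $\max(s_1(1),0)$. For the linear equation $\dot s=u-s$, one ridge function is exact. For the three nonlinear systems below, Theorem 4(b) gives the order of the least possible $\log N$.

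| System | $\nu$ | $\log N$ |
|---|---|---|
| $\dot s=u+u^2$ | 0 | $\asymp\varepsilon^{-1/3}$ |
| $\dot s_1=(1+s_2)u_2,\ \ \dot s_2=u_1$ | 1 | $\asymp\varepsilon^{-1/4}$ |
| $\dot s=u-s^2$ | 2 | $\asymp\varepsilon^{-1/5}$ |

The first two were checked after (18). For the Riccati equation, $|s(t)|\le\tan t$, and at $u=0$ we have $p\,g_u=\xi$ and $pZ=-2\xi$. In each case the state itself needs only polynomially many neurons. A single rectifier at the output makes the number exponential in a power of $1/\varepsilon$.

## 4 Conclusion

We have found the exponent governing the approximation of differential equations by networks with one hidden layer. It is given for every input smoothness $\alpha>0$, every system smoothness $r\ge1$, and three ways in which the input can enter. For nondegenerate analytic systems, approximation by networks reduces in both directions to polynomial approximation of the output map.

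Two questions remain open. We do not know whether the power of $\log\log N$ in Theorem 1 can be removed. Nor have we treated individual analytic systems for which $pZ$ vanishes identically, where longer Lie brackets may determine the exponent.
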